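# A Short Proof of the Minimum Interconnection Formula for Structurally Identical Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a linear time invariant (LTI) composite system with structurally identical subsystems and a fixed input pattern, in which any state may be linked to any state of another subsystem. The fully linked system is assumed to be structurally controllable. Moothedath, Chaporkar and Belur showed that the least number of links needed for structural controllability is $q+\beta_{\mathcal I}$. Here $q$ counts inaccessible source components, and $\beta_{\mathcal I}$ is read from a minimum cost matching. We give a short proof of this theorem for any number of inputs. A maximum matching splits each subsystem into paths and cycles, and we join the paths by visiting the subsystems in cyclic order. No link is ever rewired. The resulting algorithm needs only unweighted matchings and runs in time $O(\sqrt{n_T}\,(n_T+e))$, for $n_T$ states and $e$ given nonzero entries.

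## 1. Introduction

Large networked systems are often assembled from many copies of one unit, with inputs acting on only a few of them. Links between the units, called *interconnections*, must then carry the influence of the inputs to the rest. Moothedath, Chaporkar and Belur [1] determined how many interconnections are needed for structural controllability in the sense of Lin [2]. Our purpose is to prove their theorem by a direct construction.

### A. Problem Formulation

Let $S_1,\dots,S_k$ be *structurally identical* subsystems, meaning that their state matrices share one pattern $\bar A_s\in\{0,\star\}^{n_s\times n_s}$. Put $n_T=kn_s$, and fix an input pattern $\bar B\in\{0,\star\}^{n_T\times m}$. The composite system is $\dot x=Ax+Bu$, where the pattern $\bar A$ of $A$ has $k$ diagonal blocks equal to $\bar A_s$. An interconnection is a $\star$ outside these blocks.

**Definition 1.1.** A pair of patterns $(\bar A,\bar B)$ is *structurally controllable* if some assignment of real values to its $\star$ entries gives a controllable pair. A set of interconnections is *feasible* if it makes $(\bar A,\bar B)$ structurally controllable.

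**Problem 1.2.** Find a feasible set $\mathcal I^\star$ of minimum cardinality.

As in [1], every interconnection is permitted, and the set of all interconnections is assumed feasible throughout. In particular, $\bar B\ne0$.

### B. Related Work, Motivation and Contributions

*Composite systems:* The formula $|\mathcal I^\star|=q+\beta_{\mathcal I}$, and the auxiliary graph and costs that define $\beta_{\mathcal I}$, are due to [1, Theorem 3.7]. Its authors return to the problem in [3]. That text was not available to us, so our comparisons refer to [1]. The problem becomes NP-hard when each subsystem has a prescribed set of neighbours [4].

*Unrestricted edge addition:* The idea of joining the paths of a maximum matching end to end is due to Wang, Ni, Lai and Grebogi [5]. Minimum edge addition with no restriction on the new edges was solved by Zhang and Zhou [6] and by Chen, Pequito, Pappas and Preciado [7]; see also [8, Section III]. Our lower bound is the natural count for that problem, and we do not claim it as new. Those solutions may add edges inside a subsystem, which Problem 1.2 forbids.

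*Matching tools:* The technique of placing unmatched states in source components comes from work on input selection [9], [10]. Lemma 3.1 and Step (iii) below are instances of the standard greedy argument for matroids [11], and we prove both directly.

*Motivation:* The proof in [1] passes through six lemmas relating optimum matchings in two weighted graphs. It completes a matching without regard to accessibility, and then repairs it by repeated edge exchanges. Each exchange tracks an accessible unmatched node and has two cases, according to the subsystem containing that node. The multi-input case is given in outline. We choose the completion so that there is nothing to repair.

The contributions are as follows.

- We prove the formula of [1] for any number of inputs (Theorem 3.3). The key step is the cyclic ordering of paths in Lemma 3.2.
- We obtain an optimal set from three unweighted matching computations (Algorithm 3.1 and Theorem 3.4).
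- We observe that the proof only needs the subsystems to have equal matching deficiency (Section 4-C).

Section 2 recalls two classical results. Section 3 contains the proof and the algorithm, Section 4 gives examples and the extension, and Section 5 concludes.

## 2. Review of Graph Theoretic Results

Let $V_i$ be the set of states of $S_i$. A $\star$ in row $x$ and column $v$ of $[\bar A\ \ \bar B]$ is drawn as an arc $v\to x$, with *tail* $v$ and *head* $x$. Write $E_U$ for the input arcs and $E_{X_i}$ for the *internal* arcs of $S_i$, and put $E_X=\bigcup_iE_{X_i}$. Let $E_{\mathcal I}$ consist of all arcs between states of different subsystems.

For $\mathcal I\subseteq E_{\mathcal I}$, let $\mathcal D(\mathcal I)$ be the digraph on the states and inputs with arc set $E_U\cup E_X\cup\mathcal I$. A state is *accessible* if it can be reached from an input.

A *matching* is a set of arcs with distinct tails and distinct heads. It is *perfect* if every state is a head. This is the usual bipartite notion, with heads on one side and tails on the other.

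**Proposition 2.1** ([2], [12]; see [8, Lemma 1] for this form). *A set $\mathcal I$ is feasible if and only if $\mathcal D(\mathcal I)$ contains a perfect matching and all its states are accessible.*

**Proposition 2.2** ([13]). *Any matching of a bipartite graph can be turned into a maximum matching by augmenting paths, and every covered vertex stays covered. If the graph has $h$ edges, no isolated vertices and maximum matching size $s$, this takes time $O(h\sqrt s)$.*

A strongly connected component of $(V_i,E_{X_i})$ is a *source component* (non-top linked, in [1]) if no internal arc enters it from outside. Let $\mathcal N$ be the family of source components, over all subsystems, that are inaccessible in $\mathcal D(\emptyset)$. Put $q=|\mathcal N|$. Two facts are immediate, the second because every vertex of a finite digraph is reachable from a source component.

- **(a)** No arc of $\mathcal D(\emptyset)$ enters a member of $\mathcal N$ from outside.
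- **(b)** If the members of $\mathcal N$ contained in $V_i$ are accessible in $\mathcal D(\mathcal I)$, then so is all of $V_i$.

## 3. Algorithm and Results

We begin with the auxiliary graph of [1]. For each $N\in\mathcal N$ create a new node, also written $N$, with an arc $N\to x$ for every $x\in N$. Call this set of arcs $E_{\mathcal N}$. The graph $\mathcal B(\bar A,\bar B,\mathcal N)$ consists of four classes of arcs, with costs

$$
c=0\text{ on }E_U,\qquad c=1\text{ on }E_X,\qquad c=2\text{ on }E_{\mathcal N},\qquad c=3\text{ on }E_{\mathcal I}.
$$

For $t=0,1,2$, let $G_t$ be the set of arcs of cost at most $t$, and let $\nu_t$ be the maximum size of a matching in $G_t$.

If $k=1$, there are no interconnections. Feasibility then gives $q=0$ and $\nu_2=n_T$, and Theorem 3.3 is trivial. We therefore take $k\ge2$.

**Lemma 3.1.** *There is a matching $M\subseteq G_2$ with $|M\cap G_t|=\nu_t$ for $t=0,1,2$.*

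*Proof.* Take a maximum matching of $G_0$, augment it to a maximum matching of $G_1$, and augment that to a maximum matching $M$ of $G_2$. No tail is lost, and within $G_2$ the tail of an arc determines its cost. So $M\cap G_t$ has at least $\nu_t$ arcs, hence exactly $\nu_t$. ∎

The next lemma is the only place where the common structure of the subsystems is used.

**Lemma 3.2.** *Let $M_1$ be a maximum matching of $G_1$ that contains an input arc. There is a set $J\subseteq E_{\mathcal I}$ such that $M_1\cup J$ is a perfect matching and every head of $J$ is accessible in $\mathcal D(J)$.*

*Proof.* Let $d$ be $|V_i|$ minus the maximum size of a matching in $E_{X_i}$. This number is the same for all $i$.

The internal arcs of $M_1$ partition each $V_i$ into directed cycles and directed paths, where a path may be a single state. Call a path *rooted* if its first state is the head of an input arc of $M_1$, and *open* otherwise. The first states of the open paths are exactly the states that are not heads of $M_1$.

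*Each $V_i$ contains at least $d$ paths, of which at most $d$ are open.* Indeed, the number of paths is $|V_i|-|M_1\cap E_{X_i}|\ge d$. If more than $d$ were open, fewer than $|V_i|-d$ arcs of $M_1$ would have their head in $V_i$. No other arc of $M_1$ touches $V_i$. Replacing these arcs by a maximum matching of $E_{X_i}$ would therefore enlarge $M_1$, which is impossible.

Since $M_1$ contains an input arc, there is a rooted path $P$, say in $V_1$. In each subsystem select $d$ paths, including all its open ones. List the selected paths in $d$ rounds, each taking one path from $S_2,\dots,S_k,S_1$ in that order. If $P$ was selected, make it the final entry and then remove that entry. Now put $P$ at the front. The resulting list starts with a rooted path, contains every open path, and has consecutive entries in different subsystems.

For each open path, put into $J$ the arc from the last state of the preceding entry to the first state of that path. These arcs are interconnections. Their tails are distinct and are not tails of $M_1$, and their heads are exactly the states that are not heads of $M_1$. So $M_1\cup J$ is a perfect matching. Each listed path is entered at its first state from an input or from the preceding entry. By induction along the list, all listed paths are accessible. ∎

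**Theorem 3.3.** *Let the subsystems be structurally identical, let $\bar B$ have any number of columns, and suppose that $E_{\mathcal I}$ is feasible. Let $M^\star$ be any minimum cost perfect matching of $\mathcal B(\bar A,\bar B,\mathcal N)$, and put $\beta_{\mathcal I}=|M^\star\cap E_{\mathcal I}|$. Then*

$$
|\mathcal I^\star|=q+n_T-\nu_2=q+\beta_{\mathcal I}.
$$

*Proof.* Take $M$ from Lemma 3.1 and put $M_1=M\cap G_1$. Since $\bar B\neq0$, we have $\nu_0\ge1$, so $M_1$ contains an input arc. Take $J$ from Lemma 3.2. Then $|J|=n_T-\nu_1$.

**Step (i): $|\mathcal I^\star|\le q+n_T-\nu_2$.** The set $M\setminus M_1$ consists of $\nu_2-\nu_1$ arcs $N\to x$ with distinct tails $N\in\mathcal N$. Each such $x$ is not a head of $M_1$, so it is a head of $J$. Hence each such $N$ is accessible in $\mathcal D(J)$.

Fix a head $a$ of an input arc, say $a\in V_1$, and any $b\in V_2$. Give each of the other $q-(\nu_2-\nu_1)$ members of $\mathcal N$ one incoming interconnection: from $a$ if it lies outside $V_1$, and from $b$ otherwise. By (b), all states outside $V_1$ are now accessible. In particular $b$ is accessible, and so, by (b) again, is all of $V_1$.

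By Proposition 2.1, these arcs together with $J$ form a feasible set. Its size is at most

$$
(n_T-\nu_1)+q-(\nu_2-\nu_1)=q+n_T-\nu_2 .
$$

**Step (ii): $|\mathcal I^\star|\ge q+n_T-\nu_2$.** By accessibility and (a), each $N\in\mathcal N$ is entered by some arc $e_N\in\mathcal I^\star$. These $q$ arcs are distinct. Take a perfect matching of $\mathcal D(\mathcal I^\star)$. Whenever it contains an arc $e_N$, move the tail of that arc to the node $N$. Delete its other interconnections, of which there are at most $|\mathcal I^\star|-q$. The result is a matching in $G_2$, so $\nu_2\ge n_T-(|\mathcal I^\star|-q)$.

**Step (iii): $\beta_{\mathcal I}=n_T-\nu_2$.** The cost of an arc is the number of sets among $G_0,G_1,G_2$ that omit it. Thus every perfect matching $L$ satisfies

$$
c(L)=\sum_{t=0}^{2}\bigl(n_T-|L\cap G_t|\bigr)\ \ge\ \sum_{t=0}^{2}(n_T-\nu_t),
$$

with equality exactly when $|L\cap G_t|=\nu_t$ for all $t$. Adding to $M$ the arcs of $J$ whose heads are not heads of $M$ gives a perfect matching that attains equality. So $M^\star$ attains equality too, and $\beta_{\mathcal I}=n_T-|M^\star\cap G_2|=n_T-\nu_2$. ∎

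The construction in Step (i) gives the following algorithm.

> **Algorithm 3.1.** *Input:* the sets $V_i$ and the arc lists $E_U$, $E_X$. *Output:* a solution of Problem 1.2.
>
> 1. Compute $\mathcal N$.
> 2. Compute $M$ by augmenting successively in $G_0$, $G_1$ and $G_2$.
> 3. List the paths of $M\cap G_1$ and form $J$ as in Lemma 3.2.
> 4. Return $J$ together with one arc into each $N\in\mathcal N$ that is not a tail of $M$, chosen as in Step (i).

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, Algorithm 3.1 returns a minimum feasible set in time $O(\sqrt{n_T}\,(n_T+e))$, where $e=|E_U|+|E_X|$.*

*Proof.* Steps (i) and (ii) give feasibility and optimality. The set $G_2$ has at most $n_T+e$ arcs, and its matchings have size at most $n_T$. So line 2 meets the bound by Proposition 2.2. The other lines take time $O(n_T+e)$. ∎

For one input this bound is $O(n_T^{2.5})$, compared with $O(n_T^3)$ in [1].

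**Remark 3.5.** Step (iii) also evaluates the other index of [1]: $\alpha_{\mathcal N}:=|M^\star\cap E_{\mathcal N}|=\nu_2-\nu_1$. In particular, neither index depends on the choice of $M^\star$.

## 4. Illustrative Example, Special Case and Extension

### A. Illustrative Example

Take two subsystems with states $x^i_1,\dots,x^i_4$, for $i=1,2$. Each has the arcs $x^i_1\to x^i_2$ and $x^i_1\to x^i_3$ and a loop at $x^i_4$. The only input arc is $u\to x^1_1$. Then $d=2$, and $\mathcal N$ consists of $\{x^1_4\}$, $\{x^2_1\}$ and $\{x^2_4\}$.

Let $M$ consist of the input arc, both arcs $x^i_1\to x^i_2$, both loops, and the auxiliary arc into $x^2_1$. Here $(\nu_0,\nu_1,\nu_2)=(1,5,6)$, so $|\mathcal I^\star|=3+8-6=5$. One list given by Lemma 3.2 is

$$
(x^1_1,x^1_2),\quad(x^2_1,x^2_2),\quad(x^1_3),\quad(x^2_3).
$$

It yields $J=\{x^1_2\to x^2_1,\ x^2_2\to x^1_3,\ x^1_3\to x^2_3\}$. With $a=x^1_1$ and $b=x^2_1$, the last two interconnections are $x^1_1\to x^2_4$ and $x^2_1\to x^1_4$.

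### B. Structurally Cyclic Subsystems

If disjoint cycles cover each subsystem, then $d=0$ and $\nu_2=n_T$. The list consists of $P$ alone, $J$ is empty, and $|\mathcal I^\star|=q$.

### C. Subsystems of Equal Deficiency

Define the *matching deficiency* of $S_i$ as $|V_i|$ minus the maximum size of a matching in $E_{X_i}$. Structural identity was used only to make this number independent of $i$. Theorems 3.3 and 3.4 therefore hold, with the same proofs and $n_T=\sum_i|V_i|$, for subsystems of different sizes and patterns whose deficiencies are equal.

This hypothesis cannot simply be dropped. Let $V_1=\{x\}$ carry a loop, let $V_2=\{y,z\}$ have no internal arcs, and let one input $u$ act on all three states. Then $q+n_T-\nu_2=0+3-2=1$. However, a perfect matching must use the tails $u$ and $x$ for the heads $y$ and $z$, and must then enter $x$ from $V_2$. Two interconnections are needed, and $y\to x$, $x\to z$ suffice.

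## 5. Conclusion

We have reproved the formula of Moothedath, Chaporkar and Belur for structurally identical subsystems with unrestricted interconnections, allowing any number of inputs. The proof rests on one count: a maximum matching leaves each subsystem with at least $d$ paths, at most $d$ of them open. The paths can therefore be joined in cyclic order, which completes the matching and makes them accessible in the same step. The formula extends to subsystems of equal matching deficiency and can fail when the deficiencies differ.

## References

[1] S. Moothedath, P. Chaporkar and M. N. Belur, "Optimal selection of interconnections in composite systems for structural controllability," arXiv:1711.05975, 2017.

[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Automatic Control*, vol. 19, pp. 201–208, 1974.

[3] S. Moothedath, P. Chaporkar and M. N. Belur, "Optimal network topology design in composite systems for structural controllability," *IEEE Trans. Control of Network Systems*, 2020.

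[4] S. Moothedath, P. Chaporkar and A. Joshi, "Optimal network topology design in composite systems with constrained neighbors for structural controllability," arXiv:1810.07222, 2018.

[5] W.-X. Wang, X. Ni, Y.-C. Lai and C. Grebogi, "Optimizing controllability of complex networks by minimum structural perturbations," *Physical Review E*, vol. 85, 026115, 2012.

[6] Y. Zhang and T. Zhou, "On the edge insertion/deletion and controllability distance of linear structural systems," in *Proc. IEEE Conference on Decision and Control*, 2017.

[7] X. Chen, S. Pequito, G. J. Pappas and V. M. Preciado, "Minimal edge addition for network controllability," *IEEE Trans. Control of Network Systems*, vol. 6, 2019.

[8] Y. Zhang and T. Zhou, "Minimal structural perturbations for network controllability: Complexity analysis," arXiv:1803.07928, 2018.

[9] S. Pequito, S. Kar and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Automatic Control*, vol. 61, 2016; arXiv:1309.5868.

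[10] A. Olshevsky, "Minimum input selection for structural controllability," arXiv:1407.2884, 2014.

[11] J. Edmonds, "Matroids and the greedy algorithm," *Mathematical Programming*, vol. 1, pp. 127–136, 1971.

[12] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Automatic Control*, vol. 21, pp. 203–212, 1976.

[13] J. E. Hopcroft and R. M. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM J. Computing*, vol. 2, pp. 225–231, 1973.
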